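# Sharp Distribution-Free Bounds for the Adjacent-Window Signs of Rolling Spectral Projectors under an I.I.D. Null

Claude

*Autonomous unpublished manuscript*

## Abstract

For i.i.d. data, the sign of an oriented contrast $\langle A_t,\widehat P_t-\widehat P_{t-1}\rangle_F$ of adjacent rolling spectral projectors is a fair coin. Here $A_t$ may depend on the shared observations, and ties are broken by independent labels. The coins at different dates are dependent, and we ask how far their joint law can be from coin tossing. Our bounds do not involve the window width $W$, the dimension, the rank or the law of the data.

A sum of $T$ signs has variance between $T/3$ and $5T/3$, and moment generating function between $(\sinh\theta/\theta)^T$ and $(\sinh\theta/\arctan\tanh\theta)^T$. The number of positive signs dominates the Eulerian law in convex order. Every pattern of $k\ge2$ signs has probability between $1/(k+1)!$ and $\frac13(2/\pi)^{k-2}$. The bounds extend to all antisymmetric functionals of the two projectors. In that class both pattern bounds are attained for every $k$, the upper one when $W\ge k$. The resulting finite-sample test has tail bound $2e^{-3x^2/10}$, and over all data laws $3/10$ is optimal even for one fixed contrast. For Gaussian bulk-plus-spikes data and contrasts close to the tangent space, we also find the limit law of the sign count as $W,T\to\infty$ at arbitrary relative rates.

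## 1 Conventions and proof status

Theorem 3.2 and Corollary 3.3 of [1] show that an oriented contrast of two adjacent projectors is conditionally symmetric, and propose its sign as a finite-sample test. Those statements concern one date. A single fair sign cannot reject at a level below $1/2$ without extra randomization, so signs must be pooled over dates. The swap argument of [1] does not apply to several dates at once, because the observations swapped at one date belong to the overlaps of other dates. Our question is what the one-date symmetry nevertheless forces on the whole sign sequence.

Every numbered result is proved in full. Standard facts are stated and cited where they are used. We prove two inequalities for one date (§3.1), iterate them into upper bounds (§3.2) and lower bounds (§3.3), show sharpness (§3.4), and derive the limit law in the Gaussian model of [1] (§3.5). Section 4 lists what is not claimed. Section 5 collects the results and compares them with earlier work.

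## 2 Setup and assumptions

Let $I_t=\{t-W+1,\dots,t\}$ and $\widehat\Sigma_t=W^{-1}\sum_{s\in I_t}X_sX_s^\top$. Let $\widehat P_t=P(\widehat\Sigma_t)$ be the top-$r$ spectral projector, with a fixed Borel convention at eigenvalue ties. The window and the overlap are

$$\mathbf X_t=(X_{t-W+1},\dots,X_t),\qquad O_t=(X_{t-W+1},\dots,X_{t-1}).$$

**Assumption 2.1 (I.i.d. null).** The observations $X_s\in\mathbb R^n$ are i.i.d. with an arbitrary law $\mu$. The integers $W\ge1$ and $1\le r<n$ are arbitrary.

**Assumption 2.2 (Gaussian bulk-plus-spikes model; used only in §3.5).** The rank $r$ is fixed and $\mu=N(0,\Sigma)$. For fixed $c_0,C_0>0$, the eigenvalues of $\Sigma$ satisfy

$$c_0\le\lambda_n\le\lambda_{r+1}\le C_0,\qquad \lambda_r-\lambda_{r+1}\ge c_0n,\qquad \lambda_1\le C_0n.$$

**Definition 2.3 (Oriented sequences).** A real sequence $(Z_t)$ is *oriented* if $Z_t=z_t(O_t;X_{t-W},X_t)$ for Borel functions satisfying

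$$z_t(o;x,y)=-z_t(o;y,x).$$

It is an *oriented sign sequence* if also $Z_t\in\{-1,1\}$ almost surely.

Integrable oriented variables satisfy $\mathbb E[Z_t\mid O_t]=0$. The definition, and §§3.1–3.3, apply to observations in any standard Borel space. We may therefore attach an independent uniform label $\eta_s$ to each observation.

The projectors $\widehat P_t$ and $\widehat P_{t-1}$ are the same function evaluated at $(O_t,X_t)$ and $(O_t,X_{t-W})$. Every antisymmetric functional of the pair is thus oriented, even if it depends on $t$ and $O_t$. Our main example is the sequence of *contrast signs*

$$\varepsilon_t=\operatorname{sgn}\langle A_t,\widehat P_t-\widehat P_{t-1}\rangle_F,\qquad S_T=\sum_{t=1}^T\varepsilon_t,$$

where $A_t$ is a symmetric matrix determined by $t$ and $O_t$. If the contrast vanishes, we set $\varepsilon_t=\operatorname{sgn}(\eta_t-\eta_{t-W})$. The increment signs of any permutation-invariant rolling statistic are another example.

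For bounded random variables, write $B\succeq B'$ (*convex order*) if $\mathbb E\varphi(B)\ge\mathbb E\varphi(B')$ for all convex $\varphi$. Adding an independent variable to both sides preserves this order. Put $\Psi_p(B)=\int_p^1F_B^{-1}(v)\,dv$. When the means agree, $B\succeq B'$ holds exactly when $\Psi_p(B)\ge\Psi_p(B')$ for all $p\in(0,1)$ (Shaked and Shanthikumar [2], §3.A). Since $\mathbb E(B-c)_+=\int_0^1(F_B^{-1}-c)_+$, we also have

$$\Psi_p(B)\le(1-p)c+\mathbb E(B-c)_+,\qquad\text{with equality at }c=F_B^{-1}(p).\tag{1}$$

**Lemma 2.4 (Ranks).** *Let $x,y$ be i.i.d. and let $d$ be a real measurable function. After fresh uniform labels are attached to $x$ and $y$, there is a function $R$ such that $R(x)$ is uniform on $[0,1]$ and, almost surely, $d(x)<d(y)$ implies $R(x)<R(y)$.*

*Proof.* Let $F$ be the distribution function of $d(x)$ and $\eta$ the fresh label. Then $R=(1-\eta)F(d-)+\eta F(d)$ is uniform, and $d(x)<d(y)$ implies $R(x)\le R(y)$. Equality has probability zero. □

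## 3 Results proved here

### 3.1 Two rearrangement inequalities for one date

In this subsection $x,y$ are independent with law $\mu$, and $z(x,y)=-z(y,x)$. A kernel acts by $(Kf)(y)=\int K(x,y)f(x)\,\mu(dx)$. In both lemmas the extreme case is a $z$ that compares $x$ and $y$ in a linear order.

**Lemma 3.1 (Operator norm).** *Suppose $|z|\le1$ and $a>b\ge0$, and let $K=a\frac{1+z}2+b\frac{1-z}2$. Then, on $L^2(\mu)$,*

$$\|K\|\le\nu(a,b):=\frac{a-b}{2\arctan\frac{a-b}{a+b}},\qquad \max\{\|K1\|^2,\|K^*1\|^2\}\le\frac{a^2+ab+b^2}{3}.$$

*Proof.* Since $K\ge0$, it suffices to bound $\langle g,Kf\rangle$ for strictly positive $f,g\in L^2(\mu)$. By antisymmetry,

$$\langle g,Kf\rangle=\frac{a+b}2\,\mathbb Ef\,\mathbb Eg+\frac{a-b}4\,\mathbb E\big[z(x,y)\{f(x)g(y)-f(y)g(x)\}\big].$$

The expression in braces has the sign of $d(y)-d(x)$, where $d=g/f$. Take $R$ from Lemma 2.4. Replacing $z$ by $\operatorname{sgn}(R(y)-R(x))$ can only increase the right side. Hence

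$$\langle g,Kf\rangle\le\langle g_0,K_0f_0\rangle_{L^2[0,1]},\qquad K_0(u,v)=a\mathbf 1_{u<v}+b\mathbf 1_{u>v},\tag{2}$$

where $f_0(u)=\mathbb E[f\mid R=u]$ and $g_0(u)=\mathbb E[g\mid R=u]$. These functions have norms at most $\|f\|$ and $\|g\|$.

Set $\gamma=\arctan(b/a)$ and $\omega=\pi/2-2\gamma$, so that $\nu=(a-b)/\omega$. Let $p(u)=\cos(\gamma+\omega u)$ and $q(u)=\sin(\gamma+\omega u)=p(1-u)$. Integration gives

$$K_0p=\frac{a-b}{\omega}\,q+\frac{b\cos\gamma-a\sin\gamma}{\omega},$$

and the last term is zero. Reflecting $[0,1]$ gives the companion identity, so

$$K_0p=\nu q,\qquad K_0^*q=\nu p.\tag{3}$$

Both $p$ and $q$ are positive on $(0,1)$. By Cauchy–Schwarz (the Schur test),

$$\langle g_0,K_0f_0\rangle^2\le\iint K_0\,f_0(u)^2\frac{q(v)}{p(u)}\cdot\iint K_0\,g_0(v)^2\frac{p(u)}{q(v)}=\nu^2\|f_0\|^2\|g_0\|^2.$$

Taking $f=1$ in (2) gives $\|K1\|^2\le\int_0^1(av+b(1-v))^2dv=(a^2+ab+b^2)/3$. Replacing $z$ by $-z$ handles $K^*$. □

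**Lemma 3.2 (A uniform minorant).** *Suppose $z\in\{-1,1\}$ almost everywhere, and let $U$ be uniform on $[-1,1]$. For bounded $f,g$ and real $\theta$,*

$$f(x)+g(y)+\theta z(x,y)\ \succeq\ \mathbb Ef+\mathbb Eg+\theta U.$$

*Proof.* We may assume $\theta\ge0$. Let $\varphi$ be convex, and put $s=f(x)+g(y)$ and $s'=f(y)+g(x)$. Then

$$2\,\mathbb E\varphi(s+\theta z)=\mathbb E[\varphi(s+\theta z)+\varphi(s'-\theta z)].$$

The function $u\mapsto\varphi(u+\theta)-\varphi(u-\theta)$ is nondecreasing. So, among $z=\pm1$, the integrand on the right is minimized by $z=1$ when $s<s'$ and by $z=-1$ when $s>s'$. The choice is immaterial when $s=s'$.

Now $s'-s=d(y)-d(x)$ for $d=f-g$. With $R$ from Lemma 2.4, replacing $z$ by $z_0=\operatorname{sgn}(R(y)-R(x))$ can therefore only decrease the expectation.

Let $D=R(x)-R(y)$ modulo one. This is the change of variables that Stanley [3] used for Eulerian numbers. The variable $D$ is uniform, is independent of the labelled point $x$, and is also independent of the labelled point $y$. Almost surely, $z_0=1$ exactly when $R(y)+D\ge1$. Consequently

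$$\mathbb E[s+\theta z_0\mid D]=\mathbb Ef+\mathbb Eg+\theta(2D-1).$$

Jensen's inequality finishes the proof. □

### 3.2 Upper bounds and a multi-date test

Define

$$\sigma(\theta)=\frac{\sinh\theta}{\arctan(\tanh\theta)},\qquad\sigma(0)=1.$$

**Theorem 3.3 (Upper bounds).** *Under Assumption 2.1, let $(Z_t)$ be oriented with $|Z_t|\le1$. For all real $\theta_1,\dots,\theta_T$,*

$$\mathbb E\exp\Big(\sum_{t=1}^T\theta_tZ_t\Big)\le\prod_{t=1}^T\sigma(\theta_t)\le\exp\Big(\frac56\sum_{t=1}^T\theta_t^2\Big).\tag{4}$$

*For $k\ge2$, dates $t_1<\dots<t_k$ and signs $s_1,\dots,s_k\in\{-1,1\}$,*

$$\mathbb P(Z_{t_1}=s_1,\dots,Z_{t_k}=s_k)\le\frac13\Big(\frac2\pi\Big)^{k-2}.\tag{5}$$

*Proof.* Given bounded kernels $K_t(o;x,y)$, define operators on $L^2(\mu^{\otimes W})$ by

$$(\mathcal K_tf)(o,y)=\int K_t(o;x,y)f(x,o)\,\mu(dx).$$

The overlap $o$ is only a parameter in this formula. Integrating over it last gives

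$$\|\mathcal K_t\|\le\sup_o\|K_t(o;\cdot,\cdot)\|.$$

Write $\Pi_t=\prod_{j=1}^tK_j(O_j;X_{j-W},X_j)$. Since $X_t$ is independent of $(\Pi_{t-1},\mathbf X_{t-1})$, induction gives $\mathbb E[\Pi_t\mid\mathbf X_t]=(\mathcal K_t\cdots\mathcal K_11)(\mathbf X_t)$. Thus

$$\mathbb E\Pi_T=\langle1,\mathcal K_T\cdots\mathcal K_11\rangle.\tag{6}$$

For (4), absorb the sign of $\theta_t$ into $Z_t$. By convexity,

$$e^{\theta_tz_t}\le K_t:=e^{\theta_t}\frac{1+z_t}2+e^{-\theta_t}\frac{1-z_t}2.$$

Lemma 3.1 gives $\|\mathcal K_t\|\le\nu(e^{\theta_t},e^{-\theta_t})=\sigma(\theta_t)$ when $\theta_t>0$, and the norm is one when $\theta_t=0$. This proves the first inequality. The second follows from $\sinh\theta/\theta\le e^{\theta^2/6}$ and

$$\frac{\arctan\tanh\theta}{\theta}=\int_0^1\frac{du}{\cosh(2\theta u)}\ge\int_0^1e^{-2\theta^2u^2}du\ge e^{-2\theta^2/3}.$$

For (5), shift time so that $t_1=1$, and let $T=t_k$. Take $K_{t_i}=(1+s_iz_{t_i})/2$, and $K_t=1$ at all other dates. By (6), the probability is at most

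$$\|\mathcal K_T^*1\|\,\|\mathcal K_11\|\prod_{1<t<T}\|\mathcal K_t\|.$$

Apply Lemma 3.1 with $(a,b)=(1,0)$. The first two factors are at most $3^{-1/2}$ each, and $\nu(1,0)=2/\pi$. □

**Corollary 3.4 (Finite-sample sign test over many dates).** *In the setting of Theorem 3.3, for $\theta\in\mathbb R^T\setminus\{0\}$ and $x>0$,*

$$\operatorname{Var}\Big(\sum_t\theta_tZ_t\Big)\le\frac53\|\theta\|_2^2,\qquad\mathbb P\Big(\Big|\sum_t\theta_tZ_t\Big|\ge x\|\theta\|_2\Big)\le2e^{-3x^2/10}.$$

*In particular, rejecting when $|S_T|\ge\sqrt{(10/3)\,T\log(2/\alpha)}$ has level at most $\alpha$.*

*Proof.* Apply (4) to $h\theta$. The sum is centered, so the $h^2$ terms as $h\to0$ give the variance bound. Markov's inequality with $h=\pm3x/(5\|\theta\|_2)$ gives the tail bound. □

### 3.3 Lower bounds in convex order

**Theorem 3.5 (Comparison with independent uniforms).** *Under Assumption 2.1, let $(Z_t)$ be an oriented sign sequence, and let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$. For all real $\theta_1,\dots,\theta_T$,*

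$$\sum_{t=1}^T\theta_tZ_t\ \succeq\ \sum_{t=1}^T\theta_tU_t.$$

*Proof.* The induction follows the average of the conditional quantile functions of the partial sum. Let $G_t=\sum_{j=1}^t\theta_jZ_j$, and let $Q_t(\cdot\,;\mathbf x)$ be its conditional quantile function given $\mathbf X_t=\mathbf x$. Put

$$\bar Q_t(v)=\mathbb E\,Q_t(v;\mathbf X_t),\qquad \bar Q_0=0.$$

Take the $U_t$ independent of the data, and let $V$ be uniform on $[0,1]$ and independent of everything else. We claim that

$$\bar Q_t(V)\ \succeq\ B:=\bar Q_{t-1}(V)+\theta_tU_t.\tag{7}$$

Both sides have mean zero. Fix $p\in(0,1)$, and set $c(\mathbf x)=Q_t(p;\mathbf x)$ and $\bar c=\mathbb E\,c(\mathbf X_t)$. The function $\bar Q_t$ is nondecreasing, so $\Psi_p(\bar Q_t(V))=\int_p^1\bar Q_t$. The equality case of (1), applied conditionally on $\mathbf X_t$, gives

$$\Psi_p(\bar Q_t(V))=(1-p)\bar c+\mathbb E\big(G_t-c(\mathbf X_t)\big)_+.\tag{8}$$

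Since $X_t$ is independent of $(G_{t-1},\mathbf X_{t-1})$, the variable $G_t-c(\mathbf X_t)$ has the same law as

$$Q_{t-1}(V;X_{t-W},O_t)-c(O_t,X_t)+\theta_tz_t(O_t;X_{t-W},X_t).$$

Conditionally on $(V,O_t)$, this has the form treated in Lemma 3.2, with $x=X_{t-W}$ and $y=X_t$. Apply that lemma, and then Jensen's inequality in $O_t$ with $(V,U_t)$ held fixed. The result is

$$\mathbb E\big(G_t-c(\mathbf X_t)\big)_+\ge\mathbb E(B-\bar c)_+.$$

By (8) and (1), $\Psi_p(\bar Q_t(V))\ge\Psi_p(B)$. This proves (7).

Iterating (7) gives $\bar Q_T(V)\succeq\sum_t\theta_tU_t$. Finally, $G_T$ has the law of $Q_T(V;\mathbf X_T)$, whose conditional mean given $V$ is $\bar Q_T(V)$. Hence $G_T\succeq\bar Q_T(V)$. □

Let $\mathsf E_k$ be the number of ascents of a uniform permutation of $k+1$ objects. Its law is the *Eulerian law*.

**Corollary 3.6 (The Eulerian law is minimal).** *In the setting of Theorem 3.5, fix distinct dates $t_1,\dots,t_k$ and signs $s_1,\dots,s_k$. Let $N=\#\{i:Z_{t_i}=s_i\}$. Then*

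$$N\succeq\mathsf E_k,\qquad\mathbb P(N=k)\ge\frac1{(k+1)!}.$$

*Proof.* Let $H_k$ be a sum of $k$ independent uniforms on $[0,1]$. Theorem 3.5 gives $N\succeq H_k$. For convex $\varphi$, let $\tilde\varphi$ be the linear interpolation of its values at the integers. This function is convex, and $\tilde\varphi(h)=\int_0^1\varphi(\lfloor h+u\rfloor)\,du$. Therefore

$$\mathbb E\varphi(N)=\mathbb E\tilde\varphi(N)\ge\mathbb E\tilde\varphi(H_k)=\mathbb E\varphi(\lfloor H_{k+1}\rfloor).$$

The variable $\lfloor H_{k+1}\rfloor$ has the law of $\mathsf E_k$ (Tanny [4]; Stanley [3]). The second claim follows on taking $\varphi(j)=(j-k+1)_+$. □

### 3.4 Sharpness

All examples here have $n=2$ and $r=1$. Regard $X_s$ as a complex number, and put $\zeta_s=X_s^2$ and $\bar\zeta_t=\sum_{s\in I_t}\zeta_s$. Any law for $\zeta_s$ can be obtained by taking a Borel square root. When $\bar\zeta_t\neq0$, the leading eigenvector of $\widehat\Sigma_t$ has angle $\frac12\arg\bar\zeta_t$. Hence

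$$\langle J,\widehat P_t\rangle_F=\frac{\operatorname{Im}\bar\zeta_t}{|\bar\zeta_t|},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{9}$$

In the *moving-sum model*, $\zeta_s=1+\mathrm i\xi_s$ with $\xi_s$ uniform on $[0,1]$. There (9) is a strictly increasing function of $\sum_{s\in I_t}\xi_s$.

**Proposition 3.7 (Both extremes at every width).** *Consider the moving-sum model with any $W\ge1$ and $T=LW$.*

*(i) If $A_t=J$, then $\operatorname{Var}S_T=W(L+2)/3$. The number of positive signs at the dates $W,2W,\dots,kW$ has exactly the law of $\mathsf E_k$.*

*(ii) If $A_t=(-1)^{\lceil t/W\rceil}J$, then $\operatorname{Var}S_T=W(5L-2)/3$ and, for $\theta>0$,*

$$\mathbb Ee^{\theta S_T}\ge2^{-W}\sigma(\theta)^T,\qquad\mathbb P(S_T=T)\ge2^{-W}(2/\pi)^T.$$

*Proof.* With $A_t=J$ we have $\varepsilon_t=\operatorname{sgn}(\xi_t-\xi_{t-W})$. The residue classes modulo $W$ are independent, and each carries the up-down pattern of a uniform permutation. Within a class, neighboring signs have covariance $-1/3$ and other pairs are independent. This gives (i) and the variance in (ii).

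In (ii), $S_T$ is a sum of $W$ independent copies of

$$B_L=\sum_{j=1}^L(-1)^j\operatorname{sgn}(\xi_j-\xi_{j-1}).$$

Both $\mathbb Ee^{\theta B_L}$ and $\mathbb P(B_L=L)$ have the form (6), with $L$ operators alternating between $K_0^*$ and $K_0$. The parameters $(a,b)$ are $(e^\theta,e^{-\theta})$ and $(1,0)$, respectively. The functions $p,q$ in (3) lie in $[0,1]$, and by concavity their integrals are at least $(\cos\gamma+\sin\gamma)/2\ge1/2$. Replace the initial function $1$ by the smaller function $q$ and use (3). This gives

$$\mathbb Ee^{\theta B_L}\ge\tfrac12\sigma(\theta)^L,\qquad\mathbb P(B_L=L)\ge\tfrac12(2/\pi)^L.\tag{10}$$

Taking $W$-th powers completes the proof. □

The contrast in (ii) depends on the date. A fixed contrast reaches the same exponential rates, because a few rare observations in the window can act as a clock.

**Proposition 3.8 (One fixed contrast).** *For each $W\ge2$ there is a law $\mu$ on $\mathbb R^2$ such that, with $A_t=J$ and $T=W^2$,*

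$$\mathbb Ee^{\theta S_T}\ge\kappa_W\,\sigma(\theta)^T\quad(\theta>0),\qquad\mathbb P(S_T=T)\ge\kappa_W(2/\pi)^T,$$

*where $\kappa_W=(2eW(W+1))^{-(W+1)}=e^{-O(\sqrt T\log T)}$. Consequently, if $\mathbb P(S_T\ge x\sqrt T)\le Ce^{-cx^2}$ holds for this contrast for all $\mu,W,T$ and $x>0$, then $c\le3/10$.*

*Proof.* For $0\le j\le W$, define the *mark* $m_j=d_j+\mathrm i\,3^j$, where $d_j=W$ for even $j$ and $d_j=-2W$ for odd $j$. Let $\zeta_s$ equal each mark with probability $1/(W(W+1))$. Otherwise let $\zeta_s=\xi_s$, uniform on the real interval $[0,1]$.

Let $\mathcal E$ be the event that $\zeta_{jW}=m_j$ for $0\le j\le W$ and that no other $\zeta_s$ with $1-W\le s\le T$ is a mark. Then

$$\mathbb P(\mathcal E)=\left(\frac{(1-1/W)^{W-1}}{W(W+1)}\right)^{W+1}\ge(eW(W+1))^{-(W+1)}.$$

On $\mathcal E$, a window with $0\le t\le T$ contains exactly one mark, namely $m_j$ with $j=\lfloor t/W\rfloor$. By (9),

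$$\langle J,\widehat P_t\rangle_F=\big(1+(\rho_t/3^j)^2\big)^{-1/2},\qquad\rho_t=|\operatorname{Re}\bar\zeta_t|\in[W,2W].$$

Since $2W/3^j<W/3^{j-1}$, this quantity increases at each date $t=jW$. At every other date,

$$\varepsilon_t=(-1)^{\lceil t/W\rceil}\operatorname{sgn}(\xi_t-\xi_{t-W}).$$

Given $\mathcal E$, the sum $S_T$ is therefore $W$ plus $W-1$ independent copies of $B_W$. Both inequalities now follow from (10) and $\sigma(\theta)\le e^\theta$.

For the last claim, integrating the assumed tail bound gives

$$\mathbb Ee^{\theta S_T}\le1+C\theta\sqrt{\pi T/c}\;e^{T\theta^2/(4c)}.$$

Letting $W\to\infty$ yields $\log\sigma(\theta)\le\theta^2/(4c)$. Since $\log\sigma(\theta)=\frac56\theta^2+O(\theta^4)$, we get $c\le3/10$. □

For uniform permutations, the most likely up-down pattern is the alternating one (Niven [5]). At $k=3$ its probability is $5/24$, which is below the value $2/(3\pi)$ in (5). Overlapping windows close this gap exactly.

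**Proposition 3.9 (Equality in the pattern bound).** *Let $W\ge k\ge2$. In the moving-sum model there are antisymmetric functionals of $(\widehat P_t,\widehat P_{t-1})$, depending on $t$ and $O_t$, whose values $Z_t$ form an oriented sign sequence with*

$$\mathbb P(Z_1=\dots=Z_k=1)=\frac13\Big(\frac2\pi\Big)^{k-2}.$$

*Proof.* Given $O_t$, one Borel map recovers $\xi_t$ from $\widehat P_t$ and $\xi_{t-W}$ from $\widehat P_{t-1}$. So it suffices to construct an oriented sign sequence from the $\xi_s$.

Split the binary digits of $\xi_s$ into two independent uniforms $\alpha_s,\beta_s$. Working modulo one, put

$$u_t=\sum_{s\in I_t}\alpha_s,\qquad v_t=\sum_{\substack{s\in I_t\\ s\equiv1\text{ or }k\ (\mathrm{mod}\ W)}}\beta_s .$$

Then $v_1=\dots=v_{k-1}$, and $u_0,\dots,u_k,v_0,v_1,v_k$ are independent uniforms. Swapping $X_t$ and $X_{t-W}$ exchanges $(u_t,v_t)$ with $(u_{t-1},v_{t-1})$.

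Let $h(u,v)=\sqrt{1-v^2}\cos(\pi u/2)$. At independent uniform arguments, $h$ is a coordinate of a uniform point on the positive octant of the unit sphere. By Archimedes' theorem it is uniform on $[0,1]$. Put $\tilde h=h$ for even $k$, and $\tilde h(u,v)=h(1-u,v)$ for odd $k$. Define the oriented signs

$$\begin{aligned}
Z_1&=\operatorname{sgn}\big(h(u_1,v_1)-h(u_0,v_0)\big),\\
Z_t&=(-1)^t\operatorname{sgn}(u_t-u_{t-1})\qquad(1<t<k),\\
Z_k&=\operatorname{sgn}\big(\tilde h(u_{k-1},v_{k-1})-\tilde h(u_k,v_k)\big).
\end{aligned}$$

We integrate the indicator that all signs are positive. Integrating out $(u_0,v_0)$ leaves $h(u_1,v_1)$. By (3) with $(a,b)=(1,0)$, each of the next $k-2$ integrations exchanges cosine and sine and contributes a factor $2/\pi$. This leaves $(2/\pi)^{k-2}\tilde h(u_{k-1},v_1)$. Integrating out $(u_k,v_k)$ contributes a second factor $\tilde h(u_{k-1},v_1)$. Finally, $\mathbb E\tilde h^2=1/3$. □

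For example, seven positive signs at prescribed dates are always significant at the one-sided 5% level, since (5) gives $0.035$. Six are not always significant, since the value $0.055$ is attained. For independent coins, five suffice.

### 3.5 The Gaussian limit law at every horizon

The next lemma lets us add up one-date approximation errors without losing a factor $W$. Its proof is a forward–backward martingale decomposition, an idea due to Lyons and Zheng [6] for reversible processes.

**Lemma 3.10 (Summing oriented errors).** *Under Assumption 2.1, every square-integrable oriented sequence satisfies $\mathbb E(\sum_{t=1}^TZ_t)^2\le2\sum_{t=1}^T\mathbb EZ_t^2$.*

*Proof.* Put $Z_t'=\mathbb E[Z_t\mid\mathbf X_{t-1}]$ and $Z_t''=Z_t-Z_t'$. The $Z_t''$ are martingale differences, hence orthogonal. Also

$$\mathbb E[Z_t'\mid X_s,\ s>t-W]=\mathbb E[Z_t\mid O_t]=0.$$

Every $Z_u'$ with $u>t$ is a function of these conditioning variables, so the $Z_t'$ are orthogonal too. Now use $(a+b)^2\le2a^2+2b^2$ and $\mathbb EZ_t'^2+\mathbb EZ_t''^2=\mathbb EZ_t^2$. □

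**Theorem 3.11 (Limit law of the sign count).** *Under Assumptions 2.1–2.2, let $W\to\infty$, with $n$, $\Sigma$, $T$, $A$ and $\theta\in\mathbb R^T\setminus\{0\}$ allowed to vary with $W$. Write $P=P(\Sigma)$ and $P^\perp=I-P$. Let $A_t=A$ be deterministic, with*

$$\|P^\perp AP\|_F=1,\qquad\tau:=\sqrt{n/W}\,\|PAP+P^\perp AP^\perp\|_F\to0.\tag{11}$$

*Put $v(\theta)=\|\theta\|_2^2-\frac23\sum_{t=1}^{T-W}\theta_t\theta_{t+W}$. Then $\operatorname{Var}(\sum_t\theta_t\varepsilon_t)/v(\theta)\to1$. If also $\|\theta\|_\infty/\|\theta\|_2\to0$, then $\sum_t\theta_t\varepsilon_t/\sqrt{v(\theta)}\Rightarrow N(0,1)$. In particular, whenever $T\to\infty$,*

$$\frac{S_T}{\sqrt{T-\frac23(T-W)_+}}\Rightarrow N(0,1).$$

For tangent contrasts, meaning $PAP=P^\perp AP^\perp=0$, condition (11) puts no restriction on $n$.

*Proof.* Work in an eigenbasis of $\Sigma$. Write $X_s=(f_s,e_s)$, where the independent blocks $f_s\in\mathbb R^r$ and $e_s\in\mathbb R^{n-r}$ have diagonal covariances $\Lambda$ and $D$. Write

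$$\widehat\Sigma_t=\begin{pmatrix}F_t&H_t^\top\\H_t&G_t\end{pmatrix}.$$

Let $\Delta$ denote the change from $t-1$ to $t$. Orders of magnitude refer to Frobenius norms, with constants depending only on $r,c_0,C_0$. Estimates without a date hold at both $t-1$ and $t$.

*Step 1: preliminary estimates.* Since $\operatorname{tr}\Sigma=O(n)$, second moments give

$$\widehat\Sigma-\Sigma=O_P(n/\sqrt W),\qquad\Delta\widehat\Sigma=O_P(n/W).$$

For a deterministic unit vector $b\in\mathbb R^{n-r}$, we have $\mathbb E[(b^\top e_s)^2\|X_s\|_2^2]=O(n)$. Hence

$$b^\top H,\ b^\top(G-D)=O_P(\sqrt{n/W}),\qquad b^\top\Delta H,\ b^\top\Delta G=O_P(\sqrt n/W).$$

By Weyl's inequality, the $r$-th gap of $\widehat\Sigma$ exceeds $c_0n/2$ with probability tending to one. The Davis–Kahan inequality (Yu, Wang and Samworth [7]) states that

$$\|P(B)-P(B')\|_F\le\frac{2\sqrt2\,\|B-B'\|_F}{\lambda_r(B)-\lambda_{r+1}(B)}.$$

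It gives $\widehat P-P=O_P(W^{-1/2})$ and $\Delta\widehat P=O_P(W^{-1})$. So, with probability tending to one, the range of $\widehat P$ is the column span of $\binom I\Theta$, where

$$\Theta=\widehat P^{21}(\widehat P^{11})^{-1}=O_P(W^{-1/2}),\qquad\Delta\Theta=O_P(W^{-1}).$$

*Step 2: linearization in one direction.* Invariance of this range under $\widehat\Sigma$ means

$$\Theta M=H+G\Theta,\qquad M:=F+H^\top\Theta.$$

Here $M-\Lambda=O_P(n/\sqrt W)$, $M^{-1}=O_P(1/n)$ and $\Delta M=O_P(n/W)$. Multiplying the identity by $b^\top$ on the left and $M^{-1}$ on the right gives $b^\top\Theta=O_P((nW)^{-1/2})$. Differencing the identity gives

$$(\Delta\Theta)M_t=\Delta H+(\Delta G)\Theta_t+G_{t-1}\Delta\Theta-\Theta_{t-1}\Delta M,$$

so $b^\top\Delta\Theta=O_P(n^{-1/2}W^{-1})$. Rearranging,

$$\begin{aligned}
b^\top\big((\Delta\Theta)\Lambda-D\Delta\Theta-\Delta H\big)={}&b^\top(\Delta G)\Theta_t+b^\top(G_{t-1}-D)\Delta\Theta\\
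&-b^\top\Theta_{t-1}\Delta M-b^\top(\Delta\Theta)(M_t-\Lambda).
\end{aligned}$$

Each of the four terms on the right is $O_P(\sqrt n\,W^{-3/2})$.

Let $a_i$ be the $i$-th column of the block $A^{21}$, and put $b_i=(\lambda_iI-D)^{-1}a_i$. Then

$$\frac{\|a_i\|_2}{C_0n}\le\|b_i\|_2\le\frac{\|a_i\|_2}{c_0n}.$$

Apply the last estimate in the direction of $b_i$, take the $i$-th entry, and sum over $i\le r$. With $Y_s=\sum_{i\le r}f_{s,i}\,b_i^\top e_s$, this yields

$$\langle A^{21},\Delta\Theta\rangle_F=\frac{Y_t-Y_{t-W}}W+O_P(n^{-1/2}W^{-3/2}).$$

Let $\Gamma=(I+\Theta^\top\Theta)^{-1}=I+O_P(W^{-1})$. The blocks of the projector are $\widehat P^{11}=\Gamma$, $\widehat P^{21}=\Theta\Gamma$ and $\widehat P^{22}=\Theta\Gamma\Theta^\top$. Both diagonal blocks have increments $O_P(W^{-3/2})$. Also

$$b^\top(\Delta\widehat P^{21}-\Delta\Theta)=b^\top(\Delta\Theta)(\Gamma_t-I)+b^\top\Theta_{t-1}\Delta\Gamma=O_P(n^{-1/2}W^{-2}).$$

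Therefore

$$\tfrac12\sqrt n\,W\,\langle A,\Delta\widehat P\rangle_F=\sqrt n\,(Y_t-Y_{t-W})+O_P(W^{-1/2}+\tau).\tag{12}$$

*Step 3: signs.* Given $f_t$ and $f_{t-W}$, the main term in (12) is a centered Gaussian. Its conditional variance is at least $n\|D^{1/2}\sum_if_{t,i}b_i\|_2^2$. This is a nonnegative quadratic form in $r$ Gaussian variables, with mean

$$n\sum_i\lambda_i\,b_i^\top Db_i\ge c:=c_0^2/C_0^2.$$

It therefore dominates $(c/r)\chi_1^2$ stochastically. So the probability that the main term lies in $[-h,h]$ tends to zero as $h\to0$, uniformly in all parameters. With $\varepsilon_t^0=\operatorname{sgn}(Y_t-Y_{t-W})$, we conclude from (12) that

$$\delta_W:=\mathbb P(\varepsilon_t\ne\varepsilon_t^0)\to0.$$

By stationarity, $\delta_W$ does not depend on $t$.

*Step 4: summation.* The sequence $\theta_t(\varepsilon_t-\varepsilon_t^0)$ is oriented. For every $T$, Lemma 3.10 gives

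$$\mathbb E\Big(\sum_t\theta_t(\varepsilon_t-\varepsilon_t^0)\Big)^2\le8\delta_W\|\theta\|_2^2.\tag{13}$$

The $Y_s$ are i.i.d. with a continuous law. As in Proposition 3.7, $\sum_t\theta_t\varepsilon_t^0$ has variance $v(\theta)\ge\|\theta\|_2^2/3$. Listed one residue class after another, its summands are 1-dependent.

For a centered 1-dependent sum of variance one, the Kolmogorov distance to $N(0,1)$ is at most an absolute constant times the sum of the third absolute moments (Chen and Shao [8]). Here that bound is $O(\|\theta\|_\infty/\|\theta\|_2)$. Together with (13), this proves both claims. □

**Remark 3.12 (Binomial calibration).** Let $T/W\to\infty$ in Theorem 3.11. Equal weights give variance $\sim T/3$, and the weights $(-1)^{\lceil t/W\rceil}$ give variance $\sim5T/3$. Both extremes thus occur in the model of [1]. A two-sided binomial test of nominal level 5% has limiting size about $0.07\%$ in the first case and about $12.9\%$ in the second.

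## 4 Points left open

No result above depends on these two questions.

**Open point 4.1 (Variance for a fixed contrast).** For one deterministic $A$ and equal weights, Proposition 3.8 settles the exponential rates and the tail constant. We do not determine the supremum of $\operatorname{Var}(S_T)/T$ in that subclass. It lies in $[1,5/3]$.

**Open point 4.2 (Linear extremizers).** Proposition 3.9 uses nonlinear functionals and non-Gaussian data. For $k\ge3$, we do not claim equality in (5) for linear contrasts. For those, only the rate $2/\pi$ is shown to be sharp.

## 5 Combined statement

**Theorem 5.1 (The sign sequence of rolling projectors).** *Under Assumption 2.1, every oriented sign sequence, and in particular the sequence of contrast signs, satisfies*

$$\tfrac13I_T\le\operatorname{Cov}(Z_1,\dots,Z_T)\le\tfrac53I_T$$

*as quadratic forms. For all real $\theta_1,\dots,\theta_T$, with both ratios read as one at zero,*

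$$\prod_{t=1}^T\frac{\sinh\theta_t}{\theta_t}\le\mathbb E\exp\Big(\sum_{t=1}^T\theta_tZ_t\Big)\le\prod_{t=1}^T\frac{\sinh\theta_t}{\arctan\tanh\theta_t}.$$

*For any $k\ge2$ distinct dates and any prescribed signs,*

$$\frac1{(k+1)!}\le\mathbb P(Z_{t_1}=s_1,\dots,Z_{t_k}=s_k)\le\frac13\Big(\frac2\pi\Big)^{k-2}.$$

*Over this class, the constants $1/3$ and $5/3$ and both exponential rates are optimal. Both pattern bounds are attained for each $k$, the upper one when $W\ge k$.*

*Proof.* The upper bounds are Theorem 3.3 and Corollary 3.4. The lower bounds are Corollary 3.6 and Theorem 3.5, the latter applied to the square and the exponential. Sharpness follows from Propositions 3.7 and 3.9. For the lower exponential rate, note that $\mathsf E_k$ has the law of $\lfloor H_{k+1}\rfloor$, which is within one of $H_k$. □

**Remark 5.2 (Earlier work on rolling windows).** The one-date symmetry is due to [1]. Koman [9] calibrates the norm of one projector increment by a first-order law and a bootstrap.

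For many dates, the general tool is the inequality of Hoeffding [10] and Janson [11] for $W$-dependent variables. It gives $\mathbb P(S_T\ge x\sqrt T)\le e^{-x^2/(2(W+1))}$, which yields no rejection at the usual levels when $T\le W$. Corollary 3.4 replaces $1/(2(W+1))$ by the optimal constant $3/10$. A permutation test is also valid under Assumption 2.1, but it needs the raw data and repeated computation of the projector path. The present test needs only the signs.

For an arbitrary function of a sliding window, Alon and Feldheim [12] bound the probability of a monotone stretch from below by the reciprocal of a tower whose height grows with the window. They also show that tower behavior occurs for constant runs of binary functions. For a permutation-invariant rolling statistic $F_t$, Corollary 3.6 gives the sharp bound $\mathbb P(F_0\le\dots\le F_k)\ge1/(k+1)!$ at every width.

**Remark 5.3 (Earlier work without overlap).** The closest results concern $W=1$. Signs of differences of i.i.d. variables give the test of Moore and Wallis [13], whose null law is Eulerian. The variable $B_L$ is an affine function of Chebikin's alternating descent count [14]. Transfer operators like (6) are standard for permutation patterns; see Ehrenborg, Kitaev and Perry [15].

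With one kernel at all dates, pattern probabilities are densities of oriented paths in a tournament. There the lower bound $1/(k+1)!$ for a run follows from the existence of Hamiltonian paths. Sah, Sawhney and Zhao [16] prove the upper bound $2^{-k}$ for runs, and Chen and Lin [17] extend it to paths with few direction changes. Proposition 3.8 shows that this upper bound fails exponentially once windows overlap. For finite tournaments, the extremality of the linear order in the case $b=0$ of Lemma 3.1 is due to Gregory and Kirkland [18].

We know of no earlier version of the convex-order comparison, of the exact maximum in (5), or of the two-sided bounds for overlapping windows.
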